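\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tnorm}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\dTh}{{\partial\mathcal{T}_h}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A short proof of parameter-robust preconditioning for a condensed
HDG discretization of time-dependent Stokes flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henr\'iquez, Lee, and Rhebergen [arXiv:2604.07202] showed that two block
diagonal preconditioners for a statically condensed hybridizable
discontinuous Galerkin (HDG) discretization of the time-dependent Stokes
equations are robust in the mesh size, the viscosity, and the time step. We
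give a short proof of this theorem, and of the uniform inf-sup condition on
which it rests, in the same setting: quasi-uniform simplicial meshes of a
Lipschitz polytope in two or three dimensions, any fixed degree $k\ge1$, and
a fixed penalty parameter large enough for coercivity. The inf-sup condition
is deduced from the classical one for steady flow, applied on small patches,
together with one cell-wise test function. The same test function shows that
the cell problems are uniformly stable, and robustness after static
condensation then follows by linear algebra.
\end{abstract}

\section{Introduction}
\label{s:intro}

An implicit time step for the Stokes equations is a saddle point problem
with two parameters, the viscosity $\nu$ and the inverse time step $\tau$.
It resembles steady Stokes flow on scales below
\[
  \ell:=(\nu/\tau)^{1/2}
\]
and Darcy flow on scales above $\ell$. The preconditioner of Cahouet and
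Chabard \cite{CC} accounts for both regimes by adding an inverse pressure
mass matrix to an inverse pressure Laplacian. For conforming elements it is
analyzed in \cite{BP,MW04,OPR}; see also the review \cite{MW11}. Mardal,
Sch\"oberl, and Winther \cite{MSW} extended the theory to nonconvex domains
by using the boundedness of the Bogovski\u{\i} operator in a negative norm.

In a hybridizable discontinuous Galerkin (HDG) method \cite{CGL} the system
to be preconditioned is the one left on the faces once the cell unknowns
have been eliminated. Block preconditioners for such systems are studied,
for example, in \cite{FK,HLR25}. For the HDG method of \cite{RW} applied to
the time-dependent Stokes equations, Henr\'iquez, Lee, and Rhebergen
\cite{HLR} constructed two preconditioners of Cahouet--Chabard type and
proved that they are parameter-robust.

Their proof has two substantial parts. The first is a uniform inf-sup
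condition \cite[Theorem~2]{HLR}. It uses an optimal splitting of the
pressure, an $H^{-1}$ estimate for one of its components, the negative-norm
bound for the Bogovski\u{\i} operator, and an $L^2$-bounded commuting
projection. The second is a bound for the local solvers in terms of their
face data \cite[Section~5.3]{HLR}. It uses two long energy estimates and two
auxiliary HDG problems.

We prove the same results (Theorems~\ref{thm:infsup} and~\ref{thm:main}
below) without any of these tools. The hypotheses, listed in
Section~\ref{s:hdg}, are unchanged; in particular the mesh is quasi-uniform,
the viscous form is coercive, and the domain need not be convex. There are
three observations. First, on a patch of diameter about $\ell$ the viscous
term dominates the mass term, so the steady inf-sup condition is all that is
needed there. Cell and face averages then suffice to pass to the discrete
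spaces. Second, static condensation preserves uniform well-posedness whenever
the cell problems are uniformly stable, and here their stability is an
immediate consequence of an estimate that the inf-sup proof needs anyway.
Third, the preconditioner of \cite{HLR} is exactly the Schur complement of
the inner product in which the full system is well-posed. The proofs quote
only textbook facts: scaling inequalities, the Brezzi--Douglas--Marini (BDM)
degrees of freedom, Brezzi's theorem, and the $H^1_0$ estimate for the
divergence equation.

Several ideas are borrowed. The test function in Lemma~\ref{lem:cell} is the
usual one for Darcy flow, cf.\ \cite[Lemma~4]{KLLS}. It also appears in
\cite{HLR}, as does the distinction between $\ell\le h$ and $h<\ell$.
Combining a mesh-dependent inf-sup condition with a continuous one is
Verf\"urth's trick \cite{V}; see \cite{GSS} for a related treatment of
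weighted norms. Lemma~\ref{lem:split} is the continuous inf-sup condition of
\cite[Theorem~3.1]{MSW}. We prove it by blending local means with a partition
of unity, a device that Xin, Xie, and Gong \cite{XXG} use on Whitney cubes to
obtain a distance-weighted inequality for the steady problem.

Section~\ref{s:framework} contains the abstract result on static
condensation, and Section~\ref{s:hdg} describes the discretization. Uniform
well-posedness is proven in Section~\ref{s:wp} and robustness of the
preconditioners in Section~\ref{s:precon}. We conclude in
Section~\ref{s:conclusions}.

\section{An abstract preconditioning framework}
\label{s:framework}

Let $\bs X_h=X_h\times\bar X_h$ be a finite dimensional space whose elements
$\bs x_h=(x_h,\bar x_h)$ have a cell part and a face part. A symmetric
operator $R:\bs X_h\to\bs X_h^*$ with invertible cell block $R_{11}$ has the
Schur complement $S_R:=R_{22}-R_{21}R_{11}^{-1}R_{21}^T$. Let $P$ be
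symmetric positive definite and set
$\norm{\bs x_h}_{\bs X_h}^2:=\langle P\bs x_h,\bs x_h\rangle$. Completing the
square gives, for $\bar x_h\in\bar X_h$ and $g\in\bar X_h^*$,
\begin{subequations}
\begin{align}
  \label{eq:min}
  \norm{\bar x_h}_{\bar X_h}^2:=\langle S_P\bar x_h,\bar x_h\rangle
  &=\min_{x_h\in X_h}\norm{(x_h,\bar x_h)}_{\bs X_h}^2,\\
  \label{eq:max}
  \langle g,S_P^{-1}g\rangle
  &=\max_{\bs x_h\in\bs X_h}
    \big(2\langle g,\bar x_h\rangle-\norm{\bs x_h}_{\bs X_h}^2\big).
\end{align}
\end{subequations}
Let $a_h$ be a symmetric bilinear form on $\bs X_h$ with operator $A$. We
call $a_h$ \emph{stable} on a subspace $\bs Y_h$, with constant $c>0$, if
\[
  \sup_{0\ne\bs y_h\in\bs Y_h}
  \frac{a_h(\bs x_h,\bs y_h)}{\norm{\bs y_h}_{\bs X_h}}
  \ge c\norm{\bs x_h}_{\bs X_h}\qquad\forall\bs x_h\in\bs Y_h.
\]

\begin{theorem}[Static condensation]
\label{thm:abstract}
Let $|a_h(\bs x_h,\bs y_h)|\le
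c_1\norm{\bs x_h}_{\bs X_h}\norm{\bs y_h}_{\bs X_h}$ on $\bs X_h$. If $a_h$
is stable on $\bs X_h$ with constant $c_2$ and on $X_h\times\{0\}$ with
constant $c_0$, then every eigenvalue $\lambda$ of $S_P^{-1}S_A$ satisfies
$c_2\le|\lambda|\le c_1(1+c_1/c_0)$.
\end{theorem}

\begin{proof}
Stability on $X_h\times\{0\}$ makes $A_{11}$ invertible. The extension
$E\bar x_h:=(-A_{11}^{-1}A_{21}^T\bar x_h,\bar x_h)$ satisfies
$a_h(E\bar x_h,\bs y_h)=\langle S_A\bar x_h,\bar y_h\rangle$ for all
$\bs y_h$. By \eqref{eq:min},
\[
  \norm{S_P^{-1}S_A\bar x_h}_{\bar X_h}
  =\sup_{\bar y_h\ne0}
   \frac{\langle S_A\bar x_h,\bar y_h\rangle}{\norm{\bar y_h}_{\bar X_h}}
  =\sup_{\bs y_h\ne0}\frac{a_h(E\bar x_h,\bs y_h)}{\norm{\bs y_h}_{\bs X_h}},
\]
and hence
\begin{equation}
  \label{eq:twosided}
  c_2\norm{E\bar x_h}_{\bs X_h}\le\norm{S_P^{-1}S_A\bar x_h}_{\bar X_h}
  \le c_1\norm{E\bar x_h}_{\bs X_h}.
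\end{equation}
Let $\bs x_h$ attain the minimum in \eqref{eq:min}. The difference
$\bs x_h-E\bar x_h$ lies in $X_h\times\{0\}$, and
$a_h(\bs x_h-E\bar x_h,\bs y_h)=a_h(\bs x_h,\bs y_h)$ for all $\bs y_h$ in
this subspace. Therefore
$c_0\norm{\bs x_h-E\bar x_h}_{\bs X_h}\le c_1\norm{\bar x_h}_{\bar X_h}$,
and so
\[
  \norm{\bar x_h}_{\bar X_h}\le\norm{E\bar x_h}_{\bs X_h}
  \le(1+c_1/c_0)\norm{\bar x_h}_{\bar X_h}.
\]
Inserting this in \eqref{eq:twosided} completes the proof.
\end{proof}

\begin{remark}
The upper bound for $E$ is the face-norm condition of \cite{HLR25}. We have
obtained it from Babu\v{s}ka's quasi-optimality argument \cite{B}. The
variant in \cite[Theorem~1]{HLR} assumes a face norm $\norm{\cdot}_*$ with
$c_l\norm{\bar x_h}_*\le\norm{\bs x_h}_{\bs X_h}$ and
$\norm{E\bar x_h}_{\bs X_h}\le c_u\norm{\bar x_h}_*$ for all $\bs x_h$. By
\eqref{eq:min}, the quantities $\norm{\bar x_h}_*$,
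$\norm{\bar x_h}_{\bar X_h}$, and $\norm{E\bar x_h}_{\bs X_h}$ are then
equivalent, so that theorem also follows from \eqref{eq:twosided}.
\end{remark}

\section{The model problem and its HDG discretization}
\label{s:hdg}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected
polytope with Lipschitz boundary. (The Lipschitz property is implicit in
\cite{HLR}, through the results quoted there on the Bogovski\u{\i}
operator.) For constants $\nu,\tau>0$, a backward Euler step reads
\[
  \tau u-\nu\Delta u+\nabla p=f,\quad \nabla\cdot u=0\quad\text{in }\Omega,
  \qquad u=0\quad\text{on }\partial\Omega.
\]

Let $\Th$ be a conforming, shape-regular, quasi-uniform simplicial mesh with
cell diameters $h_K$ and $h:=\max_Kh_K$, and fix $k\ge1$. The cell spaces
$V_h$ and $Q_h$ consist of discontinuous piecewise polynomials: vector fields
of degree at most $k$, and scalars of degree at most $k-1$ with zero mean
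over $\Omega$. The face spaces $\bar V_h$ and $\bar Q_h$ consist of vector
and scalar polynomials of degree at most $k$ on each face, with the elements
of $\bar V_h$ vanishing on $\partial\Omega$. We write
$\bs v_h=(v_h,\bar v_h)\in\bs V_h:=V_h\times\bar V_h$ and
$\bs q_h=(q_h,\bar q_h)\in\bs Q_h:=Q_h\times\bar Q_h$. In the notation of
Section~\ref{s:framework}, $\bs X_h:=\bs V_h\times\bs Q_h$,
$X_h:=V_h\times Q_h$, and $\bar X_h:=\bar V_h\times\bar Q_h$.

Derivatives are taken cell by cell. The inner product and norm of
$L^2(\Omega)$ are $(\cdot,\cdot)$ and $\norm{\cdot}$. The sum over all cells
of the $L^2(\partial K)$ inner products is $\langle\cdot,\cdot\rangle_\dTh$,
with norm $\norm{\cdot}_\dTh$, and $n$ is the outward unit normal on
$\partial K$. For a fixed penalty parameter $\eta>1$ let
\begin{align*}
  d_h(\bs u_h,\bs v_h)
  &:=\nu(\nabla u_h,\nabla v_h)
    +\nu\eta\langle h_K^{-1}(u_h-\bar u_h),v_h-\bar v_h\rangle_\dTh\\
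  &\qquad-\nu\langle\nabla u_h\,n,v_h-\bar v_h\rangle_\dTh
    -\nu\langle\nabla v_h\,n,u_h-\bar u_h\rangle_\dTh,\\
  b_h(v,\bs q_h)
  &:=-(q_h,\nabla\cdot v)+\langle\bar q_h,v\cdot n\rangle_\dTh
    =(\nabla q_h,v)-\langle q_h-\bar q_h,v\cdot n\rangle_\dTh,
\end{align*}
where $v$ may be any cell-wise $H^1$ vector field. The HDG method
\cite{RW,HLR} seeks $\bs x_h=(\bs u_h,\bs p_h)\in\bs X_h$ such that, for all
$\bs y_h=(\bs v_h,\bs q_h)\in\bs X_h$,
\begin{equation}
  \label{eq:hdg}
  a_h(\bs x_h,\bs y_h):=\tau(u_h,v_h)+d_h(\bs u_h,\bs v_h)
  +b_h(v_h,\bs p_h)+b_h(u_h,\bs q_h)=(f,v_h).
\end{equation}

A constant is \emph{uniform} if it depends only on $\Omega$, $k$, $\eta$, and
the shape-regularity and quasi-uniformity constants, and thus not on $h$,
$\nu$, or $\tau$. (The constants in \cite{HLR} also depend on $\eta$.) The
symbols $\lesssim$, $\gtrsim$, and $\simeq$ hide uniform constants.

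\section{Uniform well-posedness}
\label{s:wp}

\subsection{Norms and standard inequalities}

We use the norms of \cite{HLR}. With $\bs z_h$ a velocity or a pressure pair,
they are
\begin{align*}
  \tnorm{\bs z_h}_1^2
  &:=\norm{\nabla z_h}^2+\eta\norm{h_K^{-1/2}(z_h-\bar z_h)}_\dTh^2,\\
  \tnorm{\bs q_h}_0^2
  &:=\norm{q_h}^2+\eta^{-1}\norm{h_K^{1/2}\bar q_h}_\dTh^2,\\
  \tnorm{\bs v_h}_v^2&:=\tau\norm{v_h}^2+\nu\tnorm{\bs v_h}_1^2,\\
  \tnorm{\bs q_h}_q^2&:=\min_{\bs r_h\in\bs Q_h}
  \big(\nu^{-1}\tnorm{\bs q_h-\bs r_h}_0^2+\tau^{-1}\tnorm{\bs r_h}_1^2\big),
\end{align*}
and $\norm{(\bs v_h,\bs q_h)}_{\bs X_h}^2:=
\tnorm{\bs v_h}_v^2+\tnorm{\bs q_h}_q^2$. All are induced by inner products.

Scaling to a reference cell (see, e.g., \cite[Chapter~1]{DE}) gives, for
piecewise polynomials $z_h$ of degree at most $k$,
\begin{equation}
  \label{eq:scaling}
  \norm{z_h}\simeq h\norm{\nabla z_h}+h^{1/2}\norm{z_h}_\dTh
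  \simeq h\tnorm{(z_h,0)}_1.
\end{equation}
Writing $\bar q_h=q_h-(q_h-\bar q_h)$, we deduce that
\begin{equation}
  \label{eq:zero}
  \tnorm{\bs q_h}_0\lesssim\norm{q_h}+h\tnorm{\bs q_h}_1.
\end{equation}
For a scalar or vector function $w$ in $H^1(\Omega)$, let
$\bs\Pi w:=(\Pi w,\bar\Pi w)$ consist of its averages over the cells and over
the faces. Then $\norm{\Pi w}\le\norm{w}$ and
\begin{equation}
  \label{eq:averages}
  \norm{w-\Pi w}+h^{1/2}\norm{w-\Pi w}_\dTh\lesssim h\norm{\nabla w},
  \qquad \tnorm{\bs\Pi w}_1\lesssim\norm{\nabla w}.
\end{equation}
The first bound combines the Poincar\'e and trace inequalities on each cell.
It implies the second, because $\nabla\Pi w=0$ and $\bar\Pi w-\Pi w$ is the
face average of $w-\Pi w$. Finally, the Cauchy--Schwarz inequality applied to
the second expression for $b_h$ gives
\begin{equation}
  \label{eq:bcs}
  |b_h(v,\bs q_h)|\lesssim
  \big(\norm{v}+h^{1/2}\norm{v}_\dTh\big)\tnorm{\bs q_h}_1.
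\end{equation}

\subsection{Uniform inf-sup conditions for $b_h$}

Define
\[
  M(\bs q_h):=\sup_{0\ne\bs v_h\in\bs V_h}
  \frac{b_h(v_h,\bs q_h)}{\tnorm{\bs v_h}_v},
  \qquad
  M_0(\bs q_h):=\sup_{0\ne v_h\in V_h}
  \frac{b_h(v_h,\bs q_h)}{\tnorm{(v_h,0)}_v}\le M(\bs q_h).
\]
The first inequality below is \cite[Theorem~2]{HLR}. The second is its
counterpart for the cell problems.

\begin{theorem}[Global and cell inf-sup conditions]
\label{thm:infsup}
In the setting of Section~\ref{s:hdg}, for all $\nu,\tau>0$,
\begin{subequations}
\begin{align}
  \label{eq:global}
  \tnorm{\bs q_h}_q&\lesssim M(\bs q_h)&&\forall\bs q_h\in\bs Q_h,\\
  \label{eq:local}
  \tnorm{\bs q_h}_q&\lesssim M_0(\bs q_h)&&\forall\bs q_h\in Q_h\times\{0\}.
\end{align}
\end{subequations}
\end{theorem}

Dividing both parameters by $\nu$ leaves the product
$\tnorm{\bs v_h}_v\tnorm{\bs q_h}_q$ unchanged. In the rest of this
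subsection we therefore take $\nu=1$ and $\tau=\ell^{-2}$. We need one
discrete and one continuous lemma.

\begin{lemma}[Cell-wise test function]
\label{lem:cell}
For all $\bs q_h\in\bs Q_h$ we have
$\min(h,\ell)\tnorm{\bs q_h}_1\lesssim M_0(\bs q_h)$.
\end{lemma}

\begin{proof}
The BDM degrees of freedom \cite[Section~2.3]{BBF} of a field in
$[\mathbb P_k(K)]^d$ are its normal traces, which are arbitrary polynomials
of degree at most $k$ on each face, and its moments against a N\'ed\'elec
space that contains $\nabla\mathbb P_{k-1}(K)$ and is trivial if $k=1$. On
each cell let $v_h$ have the same moments as $\nabla q_h$ and the normal
trace $v_h\cdot n=-\eta h_K^{-1}(q_h-\bar q_h)$. Then
$b_h(v_h,\bs q_h)=\tnorm{\bs q_h}_1^2$, and scaling with the Piola map gives
\[
  \norm{v_h}\lesssim\norm{\nabla q_h}+h^{1/2}\norm{v_h\cdot n}_\dTh
  \lesssim\tnorm{\bs q_h}_1.
\]
The result follows since $\tnorm{(v_h,0)}_v\lesssim\norm{v_h}/\min(h,\ell)$
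by \eqref{eq:scaling}.
\end{proof}

The second lemma uses the classical theorem on the divergence equation
\cite[Lemma~III.3.1 and Theorem~III.3.1]{G}. If $\omega$ is a bounded
Lipschitz domain and $g\in L^2(\omega)$ has zero mean, then there is a
$w\in[H_0^1(\omega)]^d$ with
\begin{equation}
  \label{eq:div}
  \nabla\cdot w=g,\qquad
  \norm{\nabla w}_{L^2(\omega)}\le C_\omega\norm{g}_{L^2(\omega)}.
\end{equation}
If $\omega$ is star-shaped with respect to a ball $B$, then $C_\omega$ is
bounded in terms of $d$ and $\operatorname{diam}\omega/\operatorname{diam}B$.

\begin{lemma}[Pressure splitting]
\label{lem:split}
Let $\ell>0$, $q\in L^2(\Omega)$, and $N\ge0$ be such that
\[
  |(q,\nabla\cdot w)|\le N\big(\norm{\nabla w}+\ell^{-1}\norm{w}\big)
  \qquad\forall w\in[H_0^1(\Omega)]^d.
\]
Then there is a $p\in H^1(\Omega)$, with the same mean as $q$, such that
$\norm{q-p}+\ell\norm{\nabla p}\lesssim N$.
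\end{lemma}

\begin{proof}
\textbf{Step 1 (patches).} We construct finitely many domains
$\omega_j\subset\Omega$ with uniformly bounded overlap, and Lipschitz
functions $\phi_j\ge0$ with $\sum_j\phi_j=1$ on $\Omega$, such that
\[
  \operatorname{diam}\omega_j\lesssim\ell,\qquad C_{\omega_j}\lesssim1,\qquad
  \Omega\cap\operatorname{supp}\phi_j\subset\omega_j,\qquad
  |\nabla\phi_j|\lesssim\ell^{-1}.
\]
As $\Omega$ is Lipschitz, there are $L\ge1$ and $\rho_0>0$ with the following
property. Every $\xi\in\partial\Omega$ is the origin of orthonormal
coordinates $(x',x_d)$ in which, for $\rho\le\rho_0$,
\[
  \omega(\xi,\rho):=\Omega\cap\{|x'|<\rho,\ |x_d|<5L\rho\}
  =\{|x'|<\rho,\ \gamma(x')<x_d<5L\rho\},
\]
where $\gamma$ is $L$-Lipschitz and $\gamma(0)=0$. This set is star-shaped
with respect to the ball with centre $(0,4L\rho)$ and radius $\rho/2$.
Indeed, for $x$ in the set, $y$ in the ball, and $0\le t\le1$,
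\[
  \gamma((1-t)x'+ty')\le\gamma(x')+2L\rho t
  \le(1-t)\gamma(x')+3L\rho t<(1-t)x_d+ty_d.
\]
If $4\ell>\rho_0$, take the single patch $\Omega$ with $\phi=1$. Otherwise
let the $\phi_j$ be those multilinear hat functions of the grid
$\ell\mathbb Z^d$ whose supports meet $\Omega$. The support of $\phi_j$ lies
in the open ball $B_j$ of radius $2\ell$ about its node. If
$B_j\subset\Omega$, set $\omega_j:=B_j$. If not, pick
$\xi\in B_j\cap\partial\Omega$ and set
$\omega_j:=\omega(\xi,4\ell)\supset\Omega\cap B_j$. Each patch lies within a
distance $\lesssim\ell$ of its node, so the overlap is bounded.

\textbf{Step 2 (local means).} Let $m_j$ be the mean of $q$ over $\omega_j$
and let $\sigma^2:=\sum_j\norm{q-m_j}_{L^2(\omega_j)}^2$. Let $w_j$ solve
\eqref{eq:div} on $\omega_j$ with $g=q-m_j$, extend it by zero, and put
$w:=\sum_jw_j$. Friedrichs' inequality gives
$\ell^{-1}\norm{w_j}\lesssim\norm{\nabla w_j}$. By the bounded overlap,
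$\norm{\nabla w}+\ell^{-1}\norm{w}\lesssim\sigma$. Hence
$\sigma^2=(q,\nabla\cdot w)\lesssim N\sigma$, that is, $\sigma\lesssim N$.

Now set $p:=\sum_jm_j\phi_j$. Since $\sum_j\phi_j=1$ on $\Omega$,
\[
  q-p=\sum_j(q-m_j)\phi_j,\qquad \nabla p=\sum_j(m_j-q)\nabla\phi_j,
\]
and the bounded overlap gives $\norm{q-p}+\ell\norm{\nabla p}\lesssim\sigma$.
Adding the mean of $q-p$ to $p$ does not increase the left hand side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infsup}]
The choices $\bs r_h=0$ and $\bs r_h=\bs q_h$ in the definition of
$\tnorm{\cdot}_q$ give
\begin{equation}
  \label{eq:trivial}
  \tnorm{\bs q_h}_q\le\min\big(\tnorm{\bs q_h}_0,\ \ell\tnorm{\bs q_h}_1\big).
\end{equation}
If $\bar q_h=0$, then
$\tnorm{\bs q_h}_0=\norm{q_h}\lesssim h\tnorm{\bs q_h}_1$ by
\eqref{eq:scaling}, so \eqref{eq:local} follows from \eqref{eq:trivial} and
Lemma~\ref{lem:cell}. To prove \eqref{eq:global}, let $\bs q_h\in\bs Q_h$ and
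write $M:=M(\bs q_h)$.

\smallskip\noindent\textbf{Case 1 ($\ell\le h$).} By \eqref{eq:trivial} and
Lemma~\ref{lem:cell}, $\tnorm{\bs q_h}_q\le\ell\tnorm{\bs q_h}_1\lesssim M$.

\smallskip\noindent\textbf{Case 2 ($h<\ell$).} Lemma~\ref{lem:cell} now reads
$h\tnorm{\bs q_h}_1\lesssim M$. For $w\in[H_0^1(\Omega)]^d$ we have
$\langle\bar q_h,w\cdot n\rangle_\dTh=0$ and $\bs\Pi w\in\bs V_h$. By
\eqref{eq:averages} and \eqref{eq:bcs},
\begin{equation}
  \label{eq:verfurth}
  \begin{split}
  |(q_h,\nabla\cdot w)|&=|b_h(\Pi w,\bs q_h)+b_h(w-\Pi w,\bs q_h)|\\
  &\lesssim M\tnorm{\bs\Pi w}_v+h\norm{\nabla w}\,\tnorm{\bs q_h}_1
  \lesssim M\big(\norm{\nabla w}+\ell^{-1}\norm{w}\big).
  \end{split}
\end{equation}
Lemma~\ref{lem:split} provides a $p\in H^1(\Omega)$, with the same mean as
$q_h$, such that $\norm{q_h-p}+\ell\norm{\nabla p}\lesssim M$. Take
$\bs r_h:=\bs\Pi p\in\bs Q_h$. Then $\ell\tnorm{\bs r_h}_1\lesssim M$ by
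\eqref{eq:averages}. By \eqref{eq:zero}, \eqref{eq:averages}, and $h<\ell$,
\[
  \tnorm{\bs q_h-\bs r_h}_0
  \lesssim\norm{q_h-p}+\norm{p-\Pi p}+h\tnorm{\bs q_h}_1+h\tnorm{\bs r_h}_1
  \lesssim M+h\norm{\nabla p}\lesssim M.
\]
These two bounds give $\tnorm{\bs q_h}_q\lesssim M$.
\end{proof}

\subsection{Well-posedness of the full problem and of the cell problems}

We return to general $\nu,\tau>0$. Let $c_{tr}$ be the constant in the
discrete trace inequality
$\norm{h_K^{1/2}\nabla v_h\,n}_\dTh\le c_{tr}\norm{\nabla v_h}$. The
Cauchy--Schwarz and Young inequalities give
\begin{equation}
  \label{eq:dh}
  \big|d_h(\bs v_h,\bs v_h)-\nu\tnorm{\bs v_h}_1^2\big|
  \le c_{tr}\eta^{-1/2}\nu\tnorm{\bs v_h}_1^2.
\end{equation}
As in \cite[Section~4.3]{HLR}, we now need $\eta$ to be such that
\begin{equation}
  \label{eq:coercive}
  \tau\norm{v_h}^2+d_h(\bs v_h,\bs v_h)\gtrsim\tnorm{\bs v_h}_v^2
  \qquad\forall\bs v_h\in\bs V_h.
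\end{equation}
By \eqref{eq:dh} this holds for every $\eta>c_{tr}^2$.

\begin{lemma}[Uniform boundedness and stability of $a_h$]
\label{lem:wp}
If \eqref{eq:coercive} holds, then $a_h$ is bounded on $\bs X_h$ and stable
on both $\bs X_h$ and $X_h\times\{0\}$, all with uniform constants.
\end{lemma}

\begin{proof}
The symmetric form $\tau(\cdot,\cdot)+d_h$ is bounded and coercive in
$\tnorm{\cdot}_v$ by \eqref{eq:dh} and \eqref{eq:coercive}. Since
$\langle\bar q_h,\bar v_h\cdot n\rangle_\dTh=0$, we may replace $v_h\cdot n$
by $(v_h-\bar v_h)\cdot n$ in the first expression for $b_h$, and so
$|b_h(v_h,\bs q_h)|\lesssim\tnorm{\bs v_h}_1\tnorm{\bs q_h}_0$. Together with
\eqref{eq:bcs} and \eqref{eq:scaling} this gives
\[
  |b_h(v_h,\bs q_h)|\lesssim\tnorm{\bs v_h}_1\tnorm{\bs q_h-\bs r_h}_0
  +\norm{v_h}\,\tnorm{\bs r_h}_1\le\tnorm{\bs v_h}_v\tnorm{\bs q_h}_q,
\]
where $\bs r_h$ is the minimizer that defines $\tnorm{\bs q_h}_q$. Thus $a_h$
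is bounded.

Brezzi's theorem \cite[Section~4.2]{BBF} states that a saddle point form is
stable if its velocity form is bounded and coercive and its coupling form is
bounded and satisfies an inf-sup condition. The stability constant depends
only on these four constants. Apply it on $\bs V_h\times\bs Q_h$ using
\eqref{eq:global}, and on $(V_h\times\{0\})\times(Q_h\times\{0\})$, with the
inherited norms, using \eqref{eq:local}.
\end{proof}

\section{Preconditioning}
\label{s:precon}

\subsection{The reduced problem and its preconditioners}

Let $S_A$ be the Schur complement obtained by eliminating
$(u_h,p_h)\in X_h$ from \eqref{eq:hdg}. To eliminate one cell at a time, as
the local solvers in \cite[Section~5.1]{HLR} do, one drops the zero mean
condition from $Q_h$. We denote the resulting Schur complement by
$\widetilde S_A$ and treat both versions.

Let $P^u$, $P^s$, and $P^d$ be the operators of the quadratic forms
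$\tnorm{\cdot}_v^2$ on $\bs V_h$, $\tnorm{\cdot}_0^2$ on $\bs Q_h$, and
$\tnorm{\cdot}_1^2$ on $\bs Q_h$, respectively. The first preconditioner of
\cite{HLR} is
\begin{equation}
  \label{eq:precon}
  \bar P^{-1}:=
  \begin{bmatrix}
    S_{P^u}^{-1}&0\\0&\nu S_{P^s}^{-1}+\tau S_{P^d}^{-1}
  \end{bmatrix}.
\end{equation}
The second, $\widehat P^{-1}$, is obtained by replacing $P^u$ with the
operator of $\tau(\cdot,\cdot)+d_h$.

\subsection{$\bar P$ and $\widehat P$ are parameter-robust}

\begin{theorem}[Parameter-robustness]
\label{thm:main}
In the setting of Section~\ref{s:hdg}, assume \eqref{eq:coercive}. There are
uniform constants $c,C>0$ such that all eigenvalues of $\bar P^{-1}S_A$ and
$\widehat P^{-1}S_A$ satisfy $c\le|\lambda|\le C$. The same is true with
$\widetilde S_A$ in place of $S_A$, except for a simple zero eigenvalue that
belongs to the constant face pressures.
\end{theorem}

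Each of these operators is self-adjoint in the inner product defined by its
preconditioner. Its norm is therefore at most $C$, that of its inverse at
most $1/c$, and its condition number at most $C/c$ (modulo constant
pressures in the case of $\widetilde S_A$).

\begin{proof}
\textbf{Step 1 ($S_A$).} Let $P$ be the operator of
$\norm{\cdot}_{\bs X_h}^2$. By Lemma~\ref{lem:wp} and
Theorem~\ref{thm:abstract}, the claim for $\bar P$ follows once we show that
$\bar P=S_P$. Both operators are block diagonal with velocity block
$S_{P^u}$. By \eqref{eq:max} and the definition of $\tnorm{\cdot}_q$, the
quadratic form of the pressure block of $S_P^{-1}$ at $g\in\bar Q_h^*$ is
\begin{equation}
  \label{eq:parallel}
  \begin{split}
  &\max_{\bs q_h}\big(2\langle g,\bar q_h\rangle-\tnorm{\bs q_h}_q^2\big)\\
  &\quad=\max_{\bs s_h}
     \big(2\langle g,\bar s_h\rangle-\nu^{-1}\tnorm{\bs s_h}_0^2\big)
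    +\max_{\bs r_h}
     \big(2\langle g,\bar r_h\rangle-\tau^{-1}\tnorm{\bs r_h}_1^2\big)\\
  &\quad=\nu\langle g,S_{P^s}^{-1}g\rangle+\tau\langle g,S_{P^d}^{-1}g\rangle,
  \end{split}
\end{equation}
because $\bs r_h$ and $\bs s_h:=\bs q_h-\bs r_h$ vary independently over
$\bs Q_h$. This agrees with \eqref{eq:precon}. (It is an instance of the
known fact that Schur complements commute with parallel sums, cf.\
\cite{AT}.) For $\widehat P$, replace $\tnorm{\bs v_h}_v^2$ in the norm of
$\bs X_h$ by the uniformly equivalent form
$\tau\norm{v_h}^2+d_h(\bs v_h,\bs v_h)$ and argue in the same way.

\textbf{Step 2 ($\widetilde S_A$).} Drop the zero mean condition from $Q_h$,
also in the definition of $\tnorm{\cdot}_q$. In Section~\ref{s:wp} this
condition served only to make $\tnorm{\cdot}_1$ and $\tnorm{\cdot}_q$
definite. They now vanish exactly on the multiples of the pressure pair
$(1,1)$, on which $b_h$ vanishes too. Lemma~\ref{lem:wp} and
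Theorem~\ref{thm:abstract} therefore apply if we instead normalize
$\bar q_h$ to have zero mean over the union of the faces. They bound the
preconditioned $\widetilde S_A$ on $\bar X_h$ modulo the constant face
pressures, which lie in its kernel.

It remains to check that the preconditioner on this quotient is still given
by \eqref{eq:precon}. Let $\langle g,1\rangle=0$. The first and third
expressions maximized in \eqref{eq:parallel} are invariant under adding
multiples of $(1,1)$, so their maxima do not depend on which normalization is
imposed, if any. The second is maximized with $s_h=0$, so its maximum does
not depend on the zero mean condition in $Q_h$. Hence \eqref{eq:parallel}
holds with the same right hand side.
\end{proof}

\begin{remark}
Theorems~\ref{thm:infsup} and~\ref{thm:main} also hold for the EDG-HDG
method, in which the face velocities are continuous; this method is tested
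numerically in \cite[Section~6]{HLR}. The only nonzero face velocity that we
constructed is $\bar\Pi w$ in \eqref{eq:verfurth}. Replace it by the trace of
the piecewise linear Scott--Zhang interpolant $I_hw$ \cite{SZ}, which is
continuous, vanishes on $\partial\Omega$, and satisfies
$\norm{w-I_hw}_\dTh\lesssim h^{1/2}\norm{\nabla w}$. Then
$\tnorm{(\Pi w,I_hw)}_1\lesssim\norm{\nabla w}$, and nothing else changes.
\end{remark}

\section{Conclusions}
\label{s:conclusions}

We have reproven the uniform inf-sup condition, the uniform well-posedness,
and the robustness of both reduced preconditioners of \cite{HLR}, on
quasi-uniform meshes and for a fixed coercive penalty. The cell-wise estimate
of Lemma~\ref{lem:cell} is used three times. It settles the regime
$\ell\le h$, it controls the averaging error when $h<\ell$, and it gives the
stability of the cell problems. The only other analytic input is the steady
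inf-sup condition on patches of size $\ell$. Negative norms, commuting
projections, and separate energy estimates for the local solvers are not
needed.

\end{document}
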